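# How Classifier Features Split after One Gradient Step: A Short Proof by Averaging over Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient step changes the feature matrix of a two-layer classifier by a spike of low rank. Yoo et al. (2025) state this for non-centered sub-Gaussian classes, and argue by decomposing the gradient and expanding every Hermite degree. We give a three-step proof that does neither: we linearize the activation, replace each neuron by its average, and compute that average. The proof covers ReLU and needs no decay assumption on the Hermite coefficients. It also shows that the original statement is false as printed, so the theorem we prove is a corrected one. Once the output scale, input scale and truncation degree are set appropriately, the original conclusion holds if and only if the second Hermite coefficient vanishes or the classes have asymptotically equal second moments. Counterexamples show that none of the corrections can be dropped.

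## 1. Introduction

A classifier's hidden layer is often reused on inputs it has never seen, so it is useful to know what training does to that layer. Yoo et al. (2025) study this after one gradient step, with sample size, dimension and width of the same order. Their analysis of transfer rests on their Theorem 3.3, which asserts that the trained features satisfy

$$F=F_0^L+\mathrm{spike}_L+\Delta,\qquad \|F_0^L\|=\Theta(\sqrt n),\quad \|\mathrm{spike}_L\|=\Omega(\sqrt n),\quad \|\Delta\|=o(\sqrt n) \tag{1}$$

with probability $1-o(1)$. Here $F_0^L$ is a Hermite truncation of the initial features. We use the numbering of the manuscript version. Its phrase "greater than $\sqrt n$" appears as $\Omega(\sqrt n)$ in the published version.

Their argument bounds three parts of the gradient, all Hadamard powers of the update, a random matrix for each Hermite degree, and three remainder sums. This raises a question:

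> Can the decomposition be obtained **directly from the independence of the neurons**, without expanding the trained activation?

It can. To first order, a neuron's features move by its own tangent kernel applied to the residual. The fluctuations of different neurons are almost orthogonal, so only the mean kernel matters in operator norm. That kernel has two leading terms. The first gives the spike in (1), and the second is missing from (1).

Our contributions are as follows:

- We give a short proof of a formula for $F-F_0$ (Theorem 3.1). It covers the update exactly as printed by Yoo et al., and classes with different covariances.
- We deduce both norm estimates in (1) and a necessary and sufficient condition for the remainder estimate (Theorem 3.2).
- We show that (1) cannot be proved under its printed hypotheses (Proposition 4.1). There is one counterexample for each condition we add:
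  - the network output is small at initialization;
  - inputs have norm close to $\sqrt d$;
  - the classes have matching second moments, unless $c_2=0$;
  - the truncation degree is a sufficiently small multiple of $\ln n$.

### 1.1. Related Works

**Feature Learning after One Step** Ba et al. (2022) proved that the first gradient is nearly of rank one for Gaussian data. Moniri et al. (2024) passed from the gradient to the features by Hermite expansion, and Yoo et al. follow that route. Demir & Dogan (2025) treat Gaussian mixtures whose covariances are finite-rank perturbations of the identity.

Young et al. (2026) use Wick products for Gaussian inputs and allow larger steps than we do. Their operator-norm results concern fixed-degree truncations, or smooth activations under power-law spectra. They observed that the step shifts preactivation variances and creates a term absent from the expansion of Moniri et al. Our extra term is a related effect for several classes.

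**Tangent Kernels and Random Features** The linearization we use is that of the neural tangent kernel (Jacot et al., 2018). Expanding a kernel in inner products goes back to El Karoui (2010), and Daniely et al. (2016) use the Hermite form. Couillet & Benaych-Georges (2016) showed that the quadratic term of a kernel detects differences of class covariances. Conditioning on the data and using concentration over the weights is the method of Louart et al. (2018). What we add is the combination of these ideas with a fourth-moment bound over pairs of neurons.

## 2. Problem Statement

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Entrywise products and powers are $A\odot B$ and $A^{\circ k}$. Positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability $1-o(1)$. The variable $Z$ has the standard Gaussian law $\gamma$, and $\|f\|_\gamma^2=\mathbb Ef(Z)^2$. The $H_k$ are the probabilists' Hermite polynomials.

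**Training Data** There is a fixed number $\kappa\ge2$ of classes. The matrix $X\in\mathbb R^{n\times d}$ has independent rows $x_l$, with $m=n/\kappa$ from each class. Class $s$ has second-moment matrix $\Sigma_s=\mathbb Exx^\top$. The matrix $\tilde X$, with rows $\tilde x_i$, is an independent copy of $X$.

For each pair of classes $p=(s,t)$ with $s<t$, the vector $y_p\in\mathbb R^n$ equals $1$ on class $s$, $-1$ on class $t$, and $0$ elsewhere. Put $\beta_p=X^\top y_p/n$.

**Network Structure** The columns $w_j$ of $W_0\in\mathbb R^{d\times N}$ are uniform on the unit sphere, and the heads are $a_p\sim\mathcal N(0,I_N/N)$. These are independent of each other and of the data. The ratios $d/n$ and $N/n$ tend to positive constants.

**Optimization Problem** For an output scale $\alpha=\alpha_n\in(0,1]$, the residuals and the update are

$$r_p=y_p-\alpha\,|y_p|\odot\big(\sigma(XW_0)a_p\big),\qquad G=\frac1n\sum_pX^\top\big[r_pa_p^\top\odot\sigma'(XW_0)\big].$$

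This is a gradient step of size $1/\alpha$ on the one-vs-one squared loss. The initial and trained features are $F_0=\sigma(\tilde XW_0)$ and $F=\sigma(\tilde X(W_0+G))$.

Equation (2) of Yoo et al. has $\alpha=1$. Their Appendix I uses the output scale $\alpha=N^{-1/2}$, as do Ba et al. and Moniri et al. We treat both.

**Assumption 2.1** (Activation Function). The function $\sigma$ is $\lambda$-Lipschitz, and its derivative, chosen with $|\sigma'|\le\lambda$, is continuous almost everywhere. The coefficients $c_k=\mathbb E[\sigma(Z)H_k(Z)]/k!$ satisfy $c_0=0$ and $c_1>0$.

The shifted ReLU $\max(z,0)-1/\sqrt{2\pi}$ is an example.

**Assumption 2.2** (Training Data). For $x$ drawn from any class:

- (a) $\|u^\top x\|_{\psi_2}\le C$ for all unit vectors $u$;
- (b) $\mathbb E(\|x\|-\sqrt d)^4\le C$.

Part (a) is the non-centered sub-Gaussian hypothesis, and allows dependent coordinates. Part (b) is our addition. It puts the preactivations on the scale at which the $c_k$ are defined. Given (a), it holds for example when the coordinates are independent with unit variance.

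## 3. Feature Decomposition

We first describe the effect of the step, and then put it in the form (1). Define

$$K=\frac1n\tilde XX^\top,\qquad \Phi_\star=c_1^2K+4c_2^2\,\frac nd\,K^{\circ2}.$$

**Theorem 3.1** (Change of the Features). *Under Assumptions 2.1 and 2.2, for any $\alpha_n\in(0,1]$,*

$$\Big\|F-F_0-\Phi_\star\sum_pr_pa_p^\top\Big\|=o_{\mathbb P}(\sqrt n).$$

The proof is in Appendix B.

**Truncated Form** Put $\sigma_L=\sum_{k=1}^Lc_kH_k$. The terms of (1) are

$$F_0^L=\sigma_L(\tilde XW_0),\qquad \mathrm{spike}_L=\sum_{k=1}^Lc_1^kc_k\Big(\tilde X\sum_p\beta_pa_p^\top\Big)^{\circ k},\qquad \Delta=F-F_0^L-\mathrm{spike}_L.$$

**Theorem 3.2** (Corrected Decomposition). *Under Assumptions 2.1 and 2.2, let $L=\lfloor\varepsilon\ln n\rfloor$ for a fixed $0<\varepsilon\le1/4$.*

1. *For any $\alpha_n\in(0,1]$, both $\|F_0^L\|$ and $\|\mathrm{spike}_L\|$ lie in $[c\sqrt n,C\sqrt n]$ w.h.p., and*
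$$\Big\|\Delta-\sum_p(\Phi_\star r_p-c_1^2\tilde X\beta_p)a_p^\top\Big\|=o_{\mathbb P}(\sqrt n).$$
2. *If $\alpha_n\to0$, then $\|\Delta\|=o_{\mathbb P}(\sqrt n)$, so that all of (1) holds, if and only if*
$$|c_2|\max_{s,t}\|\Sigma_s-\Sigma_t\|_F=o(\sqrt d). \tag{2}$$

*With $F_0$ in place of $F_0^L$, the same holds for every sequence $L\ge1$.*

The proof is in Appendix C.

## 4. Analysis of the Hypotheses

Condition (2) holds for every odd activation. It also holds for every activation when the classes share a covariance, because their means are bounded by Assumption 2.2(a).

Each example below violates exactly one of our four added conditions.

**Proposition 4.1** (Counterexamples). *Take two classes. Unless stated otherwise, let them be $\mathcal N(\pm e_1,I)$, let $\sigma$ be the shifted ReLU, $\alpha=N^{-1/2}$, and $L=\lfloor\frac14\ln n\rfloor$. Then (1) fails in each of the following cases.*

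1. *$\alpha=1$ and $\sigma(z)=z$.*
2. *The classes are $\mathcal N(\pm e_1,4I)$.*
3. *The classes are $\mathcal N(\pm e_1,I\pm J/2)$, where $J=\mathrm{diag}(1,-1,1,\dots)$.*
4. *$L=\lfloor\ln n\rfloor$. In this case $\|F_0^L\|\ge n^{4/5}$ w.h.p.*

The proof is in Appendix D.

*Note 4.2* (The missing term). Appendix I of Yoo et al. estimates $N^{-1/2}G$, while their Corollary J.2 applies the estimate to $G$. This makes the gradient remainder appear smaller by a factor $\sqrt N$. At its true size, its correlation with $\sigma'(\tilde XW_0)$ produces the term $K^{\circ2}$.

## 5. Conclusion

Averaging over neurons gives the feature decomposition without a low-rank approximation of the gradient, which we neither use nor reprove. It also shows that a ReLU classifier responds to differences of class covariances after one step, at the same order as to differences of means. We do not obtain a rate for the remainder, and we do not settle truncation degrees $\varepsilon\ln n$ with $1/4<\varepsilon<1$.

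## References

- Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., Wu, D., and Yang, G. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. arXiv:2205.01445, 2022.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Couillet, R. and Benaych-Georges, F. Kernel spectral clustering of large dimensional data. *Electron. J. Stat.*, 2016.
- Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- Demir, S. and Dogan, Z. Asymptotic analysis of two-layer neural networks after one gradient step under Gaussian mixtures data with structure. arXiv:2503.00856, 2025.
- El Karoui, N. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
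- Louart, C., Liao, Z., and Couillet, R. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 2018.
- Moniri, B., Lee, D., Hassani, H., and Dobriban, E. A theory of non-linear feature learning with one gradient step in two-layer neural networks. *ICML*, 2024. arXiv:2310.07891.
- Szegő, G. *Orthogonal Polynomials*. AMS, 1975.
- Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Yoo, H. B., Lee, S., Jang, C., Han, D.-S., Kim, J., Lim, S., and Zhang, B.-T. How classifier features transfer to downstream: An asymptotic analysis in a two-layer model. *NeurIPS*, 2025. arXiv:2611.39441. Manuscript version: *How Classifiers Extract General Features for Downstream Tasks*.
- Young, E., Montúfar, G., and Sonthalia, R. One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423, 2026.

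## A. Additional Notations and Standard Facts

We use three textbook facts.

**Fact A.1** (Sub-Gaussian matrices). If $M$ has dimensions $O(n)$ and independent rows satisfying Assumption 2.2(a), then $\mathbb P(\|M\|>C(\sqrt n+t))\le2e^{-t^2}$.

This is the net argument of Vershynin (2018, Theorem 4.4.5) for $M-\mathbb EM$, together with $\|\mathbb EM\|_F\le C\sqrt n$.

**Fact A.2** (Poincaré inequality and concentration; Ledoux, 2001). If $g$ is $\mathcal N(0,I_d/d)$ or uniform on the unit sphere, and $h$ is Lipschitz, then

$$\operatorname{Var}h(g)\le\frac{\mathbb E\|\nabla h(g)\|^2}{d-1},\qquad \|h(g)-\mathbb Eh(g)\|_{\psi_2}\le \frac{C\operatorname{Lip}(h)}{\sqrt d}.$$

**Fact A.3** (Mehler's formula; Szegő, 1975). Standard jointly Gaussian variables with correlation $\rho$ satisfy $\mathbb EH_j(Z)H_k(Z')=k!\rho^k\mathbf 1_{j=k}$. For $|\rho|<1$,

$$\sum_{k\ge0}\rho^kH_k(z)^2/k!=(1-\rho^2)^{-1/2}e^{\rho z^2/(1+\rho)}.$$

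**Moment notation** Put $|U|_q=(\mathbb E|U|^q)^{1/q}$. We write $U\prec b_n$ if $|U|_q\le C_qb_n$ for every finite $q$, uniformly in any indices. Such bounds multiply, by Hölder's inequality. The maximum of $O(n^2)$ variables that are $\prec1$ is $\prec n^\delta$ for every $\delta>0$.

Fact A.1 gives $\|X\|,\|\tilde X\|\prec\sqrt n$, so $\|K\|\prec1$. Also $a_{pj}\prec n^{-1/2}$ and $\sigma(x_l^\top w_j)\prec1$. Given $X$ and $W_0$, entry $l$ of $\sigma(XW_0)a_p$ is centered Gaussian with variance $N^{-1}\sum_j\sigma(x_l^\top w_j)^2$. Hence $(r_p-y_p)_l\prec\alpha$ and $r_{pl}\prec1$.

If $(X,v)$ is independent of $\tilde X$, we can condition on it in $(Kv)_i=\tilde x_i^\top X^\top v/n$. Assumption 2.2(a) then gives

$$|(Kv)_i|_q\le C_q\,n^{-1/2}\,\big|\,\|v\|\,\big|_{2q}. \tag{3}$$

In particular, $K_{il}\prec n^{-1/2}$.

Finally, put $\tau_l=\|x_l\|/\sqrt d$ and $\tilde\tau_i=\|\tilde x_i\|/\sqrt d$. By Assumption 2.2(b) and a union bound, w.h.p. all these numbers are within $n^{-1/5}$ of $1$.

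## B. Proof of Theorem 3.1

Write $w_j=g_j/\|g_j\|$ with independent $g_j\sim\mathcal N(0,I_d/d)$. To accommodate ReLU, we use the difference quotient

$$\phi(z)=n^{1/8}\big(\sigma(z+n^{-1/8})-\sigma(z)\big),\qquad |\phi|\le\lambda,\quad |\phi'|\le2\lambda n^{1/8}.$$

The tangent kernel of one neuron and its mean given the data are

$$\Phi(g)=\operatorname{diag}(\phi(\tilde Xg))\,K\,\operatorname{diag}(\phi(Xg)),\qquad \bar\Phi=\mathbb E_g\Phi(g).$$

Both have norm at most $\lambda^2\|K\|\prec1$.

**Step 1: Linearize.** By (3),

$$(\tilde XG)_{ij}=\sum_pa_{pj}\big[K(r_p\odot\sigma'(Xw_j))\big]_i\prec n^{-1/2}.$$

We have $(F-F_0)_{ij}=s_{ij}(\tilde XG)_{ij}$, where $s_{ij}=\int_0^1\sigma'(\tilde x_i^\top w_j+t(\tilde XG)_{ij})\,dt$. Consider the differences

$$s_{ij}-\phi(\tilde x_i^\top g_j)\qquad\text{and}\qquad\sigma'(x_l^\top w_j)-\phi(x_l^\top g_j).$$

In each, both terms are averages of values of $\sigma'$ at points within $o_{\mathbb P}(1)$ of $x^\top g_j$, for the relevant row $x$. The law of $x^\top g_j$ tends to $\gamma$ in total variation, and $\sigma'$ is continuous almost everywhere. So both differences tend to zero in probability. They are bounded and their laws depend only on the class of the row, so they tend to zero uniformly in every $|\cdot|_q$.

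Replace $s_{ij}$ by $\phi(\tilde x_i^\top g_j)$, and then $\sigma'(Xw_j)$ by $\phi(Xg_j)$. Hölder's inequality and (3) give

$$\Big|(F-F_0)_{ij}-\sum_pa_{pj}[\Phi(g_j)r_p]_i\Big|_2=o(n^{-1/2}).$$

Sum the squares over the $nN$ entries. Up to an error of Frobenius norm $o_{\mathbb P}(\sqrt n)$, the matrix $F-F_0$ has columns $\sum_pa_{pj}\Phi(g_j)r_p$.

**Step 2: Replace each neuron by its average.** Fix $p$ and drop it from the notation. Let $\Xi$ have columns $\xi_j=a_j(\Phi(g_j)-\bar\Phi)r$, so that $\|\xi_j\|\prec1$. We show that these columns are almost orthogonal.

Fix $j\ne k$. Let $r'=r+\alpha a_j|y|\odot\sigma(Xw_j)$ be the residual with neuron $j$ removed, so that $\|r-r'\|\prec1$. Put

$$u=a_k(\Phi(g_k)-\bar\Phi)r',\qquad h(g)=u^\top\Phi(g)r'.$$

The function $h$ does not depend on $g_j$. We have $\|u\|\prec1$ and

$$\xi_j^\top\xi_k-a_j\big(h(g_j)-\mathbb E_gh(g)\big)\prec n^{-1/2}.$$

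The product rule gives

$$\nabla h(g)=\tilde X^\top\big[\phi'(\tilde Xg)\odot u\odot K(r'\odot\phi(Xg))\big]+X^\top\big[\phi'(Xg)\odot r'\odot K^\top(u\odot\phi(\tilde Xg))\big].$$

The entries of $r'$ are $\prec1$, and by (3) so are those of $K(r'\odot\phi(Xg_j))$. Their maxima are therefore $\prec n^{1/8}$. At $g=g_j$, each bracket thus has Euclidean norm $\prec n^{1/4}$, and $\|\nabla h(g_j)\|\prec n^{3/4}$.

The Poincaré inequality in $g_j$ now yields

$$\mathbb E(\xi_j^\top\xi_k)^2\le\frac Cd\,\mathbb E\big[a_j^2\|\nabla h(g_j)\|^2\big]+\frac Cn=O(n^{-1/2}).$$

Consequently,

$$\mathbb E\|\Xi\|^4\le\mathbb E\|\Xi^\top\Xi\|_F^2=\sum_{j,k}\mathbb E(\xi_j^\top\xi_k)^2=O(n^{3/2}).$$

Together with Step 1, this gives $\|F-F_0-\bar\Phi\sum_pr_pa_p^\top\|=o_{\mathbb P}(\sqrt n)$.

**Step 3: Compute the average.** Work on the event that all $\tau_l,\tilde\tau_i$ are within $n^{-1/5}$ of $1$. Then

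$$\bar\Phi_{il}=K_{il}\,\mathbb E[\phi(\tilde\tau_iZ)\phi(\tau_lZ')],$$

where $Z,Z'$ have correlation $\rho=nK_{il}/(d\tilde\tau_i\tau_l)$. Expand the expectation by Fact A.3. By Cauchy–Schwarz, the terms of degree at least two sum to at most $\lambda^2\rho^2$ in absolute value. Hence

$$\bar\Phi=\tilde D_0KD_0+\frac nd\tilde D_1K^{\circ2}D_1+R,\qquad |R_{il}|\le C|K_{il}|^3.$$

Here $D_0$ and $D_1$ are diagonal, with entries $\mathbb E\phi(\tau_lZ)$ and $\mathbb E[Z\phi(\tau_lZ)]/\tau_l$. The matrices $\tilde D_0,\tilde D_1$ are defined likewise from the $\tilde\tau_i$.

By dominated convergence, these entries tend uniformly to $\mathbb E\sigma'(Z)=c_1$ and $\mathbb E[Z\sigma'(Z)]=2c_2$. Since $K_{il}\prec n^{-1/2}$, we have $\|K^{\circ2}\|_F\prec1$ and $\|K^{\circ3}\|_F\prec n^{-1/2}$. Thus $\|\bar\Phi-\Phi_\star\|=o_{\mathbb P}(1)$. As $\|\sum_pr_pa_p^\top\|\prec\sqrt n$, the theorem follows. $\square$

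## C. Proof of Theorem 3.2

We first estimate the two explicit terms of (1). The Gram matrix of the heads tends to the identity in probability. So w.h.p., for all vectors $u_p$,

$$\tfrac12\max_p\|u_p\|\le\Big\|\sum_pu_pa_p^\top\Big\|\le2\sum_p\|u_p\|. \tag{4}$$

**Lemma C.1** (Spike). *Let $S=c_1\tilde X\sum_p\beta_pa_p^\top$. For every sequence $L\ge1$, we have $\|\mathrm{spike}_L-c_1S\|=O_{\mathbb P}(1)$. Moreover, $c\sqrt n\le\|S\|\le C\sqrt n$ w.h.p.*

*Proof.* Since $\tilde X\beta_p=Ky_p$, (3) gives $S_{ij}\prec n^{-1/2}$. Hence $\max|S_{ij}|\le1/2$ w.h.p. The $c_k$ are bounded, so on this event

$$\|\mathrm{spike}_L-c_1S\|_F=\Big\|\sum_{k=2}^Lc_kS^{\circ k}\Big\|_F\le C\|S^{\circ2}\|_F\prec1.$$

The upper bound on $\|S\|$ follows from (4) and Fact A.1.

For the lower bound, fix $p=(s,t)$ and write $\beta=\beta_p$, so that $\|\beta\|\prec1$. Keep only the rows of $\tilde X$ in class $s$ and apply Chebyshev's inequality given $X$. This gives $\|\tilde X\beta\|^2/m\ge V-o_{\mathbb P}(1)$, where $V=\beta^\top\Sigma_s\beta$.

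Let $\mu_s$ be the class mean. We have $\|\mu_s\|,\|\Sigma_s\|\le C$ and $\operatorname{tr}\Sigma_s\sim d$, so

$$\mathbb EV\ge\frac m{n^2}\operatorname{tr}\big(\Sigma_s(\Sigma_s-\mu_s\mu_s^\top)\big)\ge\frac m{n^2}\Big(\frac{(\operatorname{tr}\Sigma_s)^2}d-C\Big)\ge c.$$

Delete the $l$-th summand of $\beta$ to obtain $\beta'$, and let $V_l=\beta'^\top\Sigma_s\beta'$. Both are independent of $x_l$, so

$$|V-V_l|\le2|x_l^\top\Sigma_s\beta'|/n+C\|x_l\|^2/n^2\prec1/n.$$

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}V\le\sum_l\mathbb E(V-V_l)^2=O(1/n)$. Thus $V\ge c/2$ w.h.p., and (4) finishes the proof. $\square$

**Lemma C.2** (Initial Features). *W.h.p., $c\sqrt n\le\|F_0\|\le C\sqrt n$. For $L=\lfloor\varepsilon\ln n\rfloor$ with $0<\varepsilon\le1/4$, we also have $\|F_0-F_0^L\|=o_{\mathbb P}(\sqrt n)$.*

*Proof.* Put $T=\sqrt{5\ln n}$ and $\eta_i=|\tilde\tau_i-1|+d^{-1/2}$. Condition on an $\tilde X$ with

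$$\|\tilde X\|\le C\sqrt n,\qquad\max_i\eta_i\le2n^{-1/5},\qquad\sum_i\eta_i^2\le C.$$

These hold w.h.p., the last by Assumption 2.2(b) and Chebyshev's inequality.

For $w$ uniform on the sphere, the spherical cap bound gives $\mathbb P(|\tilde x_i^\top w|>T)\le2e^{-T^2/(2\tilde\tau_i^2)}\le n^{-2.4}$. On $[-T,T]$, the density of $\tilde x_i^\top w$ is

$$\frac{1+O(1/d)}{\sqrt{2\pi}\,\tilde\tau_i}\Big(1-\frac{z^2}{d\tilde\tau_i^2}\Big)^{(d-3)/2}=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\big(1+O(\eta_i(1+z^2))\big), \tag{5}$$

as one sees by taking logarithms.

The polynomial $\sigma_L'$ is a Hermite projection of $\sigma'$. For $|z|\le T$, Cauchy–Schwarz and Fact A.3 with $\rho=1/20$ give

$$\sigma_L'(z)^2\le\lambda^2\sum_{k<L}H_k(z)^2/k!\le C\,20^Le^{T^2/21}\le Cn^{0.99}.$$

Let $f$ be $\sigma$ or $\sigma-\sigma_L$, so that $\mathbb Ef(Z)=0$ and $\|f\|_\gamma\le C$. Let $\bar f$ be the continuous function that equals $f$ on $[-T,T]$ and is constant on either side. Its Lipschitz constant $\ell$ satisfies $\ell^2\le Cn^{0.99}$. Since $|f|\le C$ somewhere in $[-1,1]$, we also have $|\bar f|\le C\sqrt n$.

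W.h.p., the columns of $f(\tilde XW_0)$ are the i.i.d. vectors $\zeta_j=\bar f(\tilde Xw_j)$. Integrating against (5) and using the tail bound, we get

$$\|\mathbb E\zeta_j\|\le C\|f\|_\gamma+o(1),\qquad \mathbb E\|\zeta_j\|^2=(1+o(1))\,n\int_{-T}^Tf^2\,d\gamma+o(1). \tag{6}$$

The map $w\mapsto\bar f(\tilde Xw)$ is $C\ell\sqrt n$-Lipschitz, and $u^\top\bar f(\tilde Xw)$ has gradient $\tilde X^\top(u\odot\bar f'(\tilde Xw))$. Fact A.2 and (5) therefore give

$$\|\operatorname{Cov}\zeta_j\|\le C\|f'\|_\gamma^2,\qquad \max_j\Big|\|\zeta_j\|-(\mathbb E\|\zeta_j\|^2)^{1/2}\Big|\le C\ell\sqrt{\ln n}\quad\text{w.h.p.} \tag{7}$$

**Case $f=\sigma$.** Here $\ell\le\lambda$. By Fact A.2 and (6), the $\zeta_j$ satisfy Assumption 2.2(a), so Fact A.1 gives $\|F_0\|\le C\sqrt n$ w.h.p. By (6) and (7), the first column alone has norm at least $c\sqrt n$ w.h.p.

**Case $f=\sigma-\sigma_L$.** Since $\|\sigma'\|_\gamma<\infty$,

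$$\|f'\|_\gamma^2=\sum_{k>L}k\,k!\,c_k^2\to0,\qquad\|f\|_\gamma^2\le\|f'\|_\gamma^2/L=o(1/\ln n).$$

By (6) and (7), $\|\mathbb E\zeta_j\zeta_j^\top\|=o(1)$, and w.h.p. $\max_j\|\zeta_j\|^2\le B$ for a deterministic $B=o(n/\ln n)$.

The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $n\times n$ matrices $Y_j$ of norm at most $B$ satisfy

$$\mathbb E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_j\mathbb EY_j\Big\|+B\ln n.$$

For $Y_j=\zeta_j\zeta_j^\top\mathbf 1_{\|\zeta_j\|^2\le B}$, the right side is $o(n)$. W.h.p. $\|\sum_jY_j\|=\|F_0-F_0^L\|^2$, which proves the claim. $\square$

*Proof of Theorem 3.2.* Part 1 follows from Theorem 3.1 and the two lemmas.

For part 2, we have $\|\Phi_\star\|\prec1$ and $\|r_p-y_p\|\prec\alpha\sqrt n$. So part 1 becomes

$$\Big\|\Delta-4c_2^2\sum_pb_pa_p^\top\Big\|=o_{\mathbb P}(\sqrt n),\qquad b_{pi}=\frac1{nd}\sum_ly_{pl}(\tilde x_i^\top x_l)^2.$$

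Fix $p=(s,t)$ and put $M=\Sigma_s-\Sigma_t$. By (4), it suffices to show that $\|b_p\|=o_{\mathbb P}(\sqrt n)$ if and only if $\|M\|_F=o(\sqrt d)$.

The summands of $b_{pi}$ are $\prec1/n$ and are independent given $\tilde x_i$. Hence

$$\Big|b_{pi}-\frac{\tilde x_i^\top M\tilde x_i}{\kappa d}\Big|_2=O(n^{-1/2}).$$

Diagonalizing $M$ and using Assumption 2.2(a) gives $|\tilde x_i^\top M\tilde x_i|_2\le C\sqrt d\,\|M\|_F\le Cd$. Therefore $\mathbb E\|b_p\|^2/n\le C\|M\|_F^2/d+O(1/n)$, which proves sufficiency.

For necessity, Chebyshev's inequality over the independent rows $\tilde x_i$ gives

$$\frac{\|b_p\|}{\sqrt n}\ge\frac{y_p^\top b_p}n=\frac{\operatorname{tr}(M\Sigma_s)-\operatorname{tr}(M\Sigma_t)}{\kappa^2d}+o_{\mathbb P}(1)=\frac{\|M\|_F^2}{\kappa^2d}+o_{\mathbb P}(1).$$

The restriction on $L$ was used only to compare $F_0^L$ with $F_0$. This gives the last assertion of the theorem. $\square$

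## D. Proof of Proposition 4.1

Nothing in this appendix is needed for Theorems 3.1 and 3.2.

**Case 1.** Here $\Delta=-\tilde Xba^\top$ exactly, where $b=X^\top Xv/n$ and $v=W_0a$. Both $\|a\|$ and $\|v\|$ tend to $1$ in probability. The law of large numbers, first for $X$ and then for $\tilde X$, gives

$$\|b\|\ge\frac{\|Xv\|^2}{n\|v\|}\ge1-o_{\mathbb P}(1),\qquad\|\Delta\|\ge(1-o_{\mathbb P}(1))\sqrt n.$$

**Case 2.** The rows of $F_0$ are independent given $W_0$, and its average entry tends in probability to $\mathbb E\sigma(2Z)=1/\sqrt{2\pi}$. Thus $\|F_0\|\ge cn$ w.h.p. The bounds $\|F-F_0\|\le\lambda\|\tilde XG\|_F\prec\sqrt n$ and $\|\mathrm{spike}_L\|=O_{\mathbb P}(\sqrt n)$ do not use Assumption 2.2(b). Hence $\|F_0^L+\Delta\|\ge cn/2$ w.h.p., contradicting (1).

**Case 3.** Assumption 2.2 holds by Gaussian concentration, since $\mathbb E\|x\|^2=d+O(1)$. However, $c_2=1/(2\sqrt{2\pi})$ and $\|\Sigma_1-\Sigma_2\|_F=\|J\|_F=\sqrt d$. So (2) fails, and Theorem 3.2 applies.

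**Case 4.** We find one large entry of $F_0^L$. Let $k$ be the largest even integer at most $L-2$. Since $\sigma''$ is the unit mass at $0$, the Christoffel–Darboux formula gives

$$\sqrt{2\pi}\,\sigma_L''(z)=\sum_{j\le k}\frac{H_j(0)H_j(z)}{j!}=\frac{H_k(0)H_{k+1}(z)}{k!\,z}.$$

So $u(z)=e^{-z^2/4}z\sigma_L''(z)$ solves Hermite's equation $u''+Qu=0$, with $Q=k+3/2-z^2/4$. Also $u'(0)=\sigma_L''(0)\ge1/\sqrt{2\pi}$.

Put $t=1.8\sqrt{\ln n}$, so that $Q\ge1$ on $[0,t]$ for large $n$. We use Sonin's argument (see Szegő, 1975): the function $u^2+u'^2/Q$ has derivative $-Q'u'^2/Q^2\ge0$ on $[0,t]$. Hence $|u(t)|+|u'(t)|\ge c/\sqrt L$, and so

$$|\sigma_L''(t)|+|\sigma_L'''(t)|\ge n^{0.81-o(1)}.$$

Markov's polynomial inequality states that $\max_{[-t,t]}|P'|\le(L^2/t)\max_{[-t,t]}|P|$ when $\deg P\le L$. Applying it repeatedly gives $\max_{[-t,t]}|\sigma_L|\ge n^{0.81-o(1)}$. Applying it once more gives an interval $I\subset[-t,t]$ of length $L^{-2}$ on which $|\sigma_L|\ge n^{4/5}$. This interval has $\gamma(I)\ge n^{-1.62-o(1)}$.

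W.h.p., all $|e_1^\top w_j|$ and all $|w_j^\top w_{j'}|$ with $j\ne j'$ are at most $n^{-1/3}$. Condition on such a $W_0$ and compare Gaussian densities on $[-t,t]^2$. Uniformly, each entry of $\tilde XW_0$ lies in $I$ with probability $(1+o(1))\gamma(I)$, and any two distinct entries both do so with probability $(1+o(1))\gamma(I)^2$. Since $nN\gamma(I)\to\infty$, Chebyshev's inequality shows that w.h.p. some entry lies in $I$. Therefore $\|F_0^L\|\ge n^{4/5}$ w.h.p. $\square$
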